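# A Complexity Dichotomy for Finite Algebraic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Markov Decision Processes can be solved in polynomial time when rewards are totally ordered. We ask which partially ordered scales share this property. We consider fixed finite scales on which the top plausibility is absorbing for the sum, with an expectation that is additive in plausibilities and ignores impossible outcomes. Policies are deterministic and Markovian, and the horizon is written in unary. For every such structure and every fixed number $k$ of initial states, deciding whether a policy meets given thresholds is either polynomial or NP-complete, and an explicit algebraic test tells which. For $k\ge2$, the polynomial case is the one in which any two incomparable values both lie above the neutral element of the expectation. When $k$ is part of the input, every scale that is not totally ordered gives an NP-complete problem. As an application, adding a single reward to binary possibilistic utility makes planning from one state NP-complete as soon as there are three plausibility levels.

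## 1 Introduction

In planning under uncertainty, Algebraic Markov Decision Processes (AMDPs) provide a common setting for many decision models [Perny *et al.*, 2005]. Rewards and plausibilities belong to two semirings, a generalized expectation combines them, and a Jacobi algorithm computes the non-dominated value vectors. Perny, Spanjaard and Weng observe that this algorithm is polynomial when rewards are totally ordered. Partial orders are one of the main motivations of their framework, so it is natural to ask *which other algebraic structures allow efficient planning*. Three observations shape the question:

• *The number of initial states matters.* Under a partial order, there may be exponentially many non-dominated vectors over all states. On a fixed finite scale, a planner interested in a fixed number of initial states needs only a bounded amount of output.

• *Dynamic consistency does not settle it.* A policy is a sequence of decision rules, so histories that meet in one state at one step share their continuation. They may need different continuations even though every update is monotone.

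• *The order on rewards does not settle it either.* On the same Pareto order, with two initial states, optimistic planning turns out to be polynomial and pessimistic planning NP-complete.

Earlier complexity results concern particular criteria. In probabilistic multiobjective MDPs, achievability by deterministic stationary policies is NP-complete, by reductions that encode numbers in the instance [Chatterjee *et al.*, 2006; Delgrange *et al.*, 2020]. Several possibilistic criteria are classified in [Fargier *et al.*, 2011], and multicriteria versions are treated in [Ben Amor *et al.*, 2017]. Both papers deal with decision trees, where histories never meet.

The closest general results come from games. Memoryless strategies suffice for a regular safety objective exactly when its sets of winning continuations are nested [Colcombet *et al.*, 2014; Bouyer *et al.*, 2023]. A threshold in an AMDP combines requirements on all histories with requirements on some histories, as in obliging games [Chatterjee *et al.*, 2010]. Moreover, our polynomial cases include structures in which memory is strictly useful.

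We classify all finite structures that satisfy the conditions of [Perny *et al.*, 2005] and three further rules on plausibilities (Definition 1). A single obstruction, which we call a *conflict*, accounts for all the hard cases with a fixed number of initial states. To our knowledge, no such classification was known. Our algorithm borrows the simultaneous tokens of [Fortune *et al.*, 1980], and one step of its proof adapts the nesting argument for safety games. The main new step shows that, without conflicts, it suffices to enforce the Markov constraint on a bounded number of histories.

After setting up the problem (Section 2), we define conflicts and show that they cause hardness (Section 3). Section 4 gives the algorithm and the classification, and Section 5 applies it to three qualitative models.

## 2 Finite Algebraic MDPs

Rewards belong to a semiring $(V,\oplus_V,\otimes_V,\mathbf 0_V,\mathbf 1_V)$ with $\oplus_V$ idempotent and $|V|\ge2$. It is ordered by $x\succeq y\iff x\oplus_V y=x$. Plausibilities belong to a semiring $(P,\oplus_P,\otimes_P,\mathbf 0_P,\mathbf 1_P)$, and a *distribution* is a finite family in $P$ with sum $\mathbf 1_P$. Neither product has to be commutative. Expectations use an associative and commutative operation $\boxplus$ on $V$, and an operation $\boxtimes:P\times V\to V$ with $\mathbf 1_P\boxtimes x=x$.

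**Definition 1** *These data form a* finite structure *if $V$ and $P$ are finite and, for all $p,q\in P$, all distributions $(p_i)$ and all $x,y,z,y_i\in V$:*

(C1) $p\boxtimes(x\oplus_V y)=(p\boxtimes x)\oplus_V(p\boxtimes y)$

(C2) $x\boxplus(y\oplus_V z)=(x\boxplus y)\oplus_V(x\boxplus z)$

(C3) $p\boxtimes(q\boxtimes x)=(p\otimes_P q)\boxtimes x$

(C4) $\sum^{\boxplus}_i p_i\boxtimes(x\otimes_V y_i)=x\otimes_V\sum^{\boxplus}_i p_i\boxtimes y_i$

(C5) $p\boxtimes(x\boxplus y)=(p\boxtimes x)\boxplus(p\boxtimes y)$

(D1) $p\oplus_P\mathbf 1_P=\mathbf 1_P$

(D2) $(p\oplus_P q)\boxtimes x=(p\boxtimes x)\boxplus(q\boxtimes x)$

(D3) $(\mathbf 0_P\boxtimes x)\boxplus y=y$

Conditions (C1)–(C5) are those of [Perny *et al.*, 2005], with (C4) required only for distributions. We add (D1)–(D3). The first holds whenever $\mathbf 1_P$ is the greatest plausibility and summing never lowers a plausibility. The other two say that an expectation is unchanged when equal outcomes are merged or impossible outcomes are listed.

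By (C1), (C2) and distributivity, $\boxplus$, $\otimes_V$ and $x\mapsto p\boxtimes x$ are non-decreasing for $\succeq$. By (D3), $\boxplus$ has a neutral element $e=\mathbf 0_P\boxtimes x$, and $p\boxtimes e=e$ by (C3). By (D1) and (D2), $x\boxplus x=x$. Hence $V$ carries a second order, with least element $e$:

$$x\sqsubseteq y\iff x\boxplus y=y.$$

It expresses that the outcome $x$ is already accounted for in $y$. From (D1) we get $(q\otimes_Pp)\oplus_Pp=p$ and $(q\otimes_Pp)\oplus_Pq=q$, so (D2) gives

$$(q\otimes_Pp)\boxtimes x\sqsubseteq p\boxtimes x,\qquad (q\otimes_Pp)\boxtimes x\sqsubseteq q\boxtimes x\sqsubseteq x.\tag{1}$$

We extend $\boxplus$, $\succeq$ and $\sqsubseteq$ componentwise to $V^k$. The two orders are linked by

$$x\sqsubseteq y\sqsubseteq z\ \text{ and }\ x\succeq z\quad\Longrightarrow\quad y\succeq z,\tag{2}$$

because $y=y\boxplus x\succeq y\boxplus z=z$.

An AMDP has a set $S$ of $n$ states and a set $A$ of $m$ actions. Each pair $(s,\alpha)$ has a reward $R(s,\alpha)\in V$ and a distribution $T(s,\alpha,\cdot)$ on $S$. For a horizon $H$, a *node* is a pair $(s,t)$, where $t\le H$ is the number of remaining steps. A *policy* $\pi$ assigns an action to each node with $t\ge1$. Its values are given by $v^\pi(s,0)=\mathbf 1_V$ and, with $\alpha=\pi(s,t)$,

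$$v^\pi(s,t)=R(s,\alpha)\otimes_V\sum\nolimits^{\boxplus}_{s'\in S}T(s,\alpha,s')\boxtimes v^\pi(s',t-1).$$

For a fixed finite structure, we study the following problem.

**PLAN$_k$.** Given an AMDP, a horizon $H$ in unary, initial states $s_1,\dots,s_k$ and $\theta\in V^k$, is there a policy $\pi$ such that $J(\pi):=(v^\pi(s_i,H))_{i\le k}\succeq\theta$?

This problem is in NP, since a policy can be guessed and evaluated. The maximal feasible thresholds are exactly the non-dominated vectors $J(\pi)$.

**Example 1** *Let $P=\{0,1\}$ and $V=\{0,1\}^2$, with all sums equal to $\vee$ and all products equal to $\wedge$. The initial state leads to two states, and both lead to a state $s$. The only rewards other than $\mathbf 1_V$ are at $s$, which offers a choice between $(1,0)$ and $(0,1)$. A controller with memory obtains $(1,1)$ by choosing differently on the two histories. A policy obtains only $(1,0)$ or $(0,1)$. Thus PLAN$_1$ is not solved by propagating a set of values separately for each state.*

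## 3 Conflicts in Algebraic MDPs

A history evaluates its continuations through its own plausibility and accumulated reward. Accordingly, a *view* is a map $f:V\to V^k$ given by an index $i\le k$, some $p\in P$ and some $r\in V$. Component $i$ of $f(x)$ is $p\boxtimes(r\otimes_Vx)$, and the other components are $e$.

Views are non-decreasing for $\succeq$. By (D1), $(\mathbf 1_P,\mathbf 1_P)$ is a distribution, so (C4) and (C5) give $f(x\boxplus y)=f(x)\boxplus f(y)$. In particular, $f(e)\sqsubseteq f(x)$ for all $x$.

**Definition 2** *A* $k$-conflict *is a tuple $(c,f,g,a,b)$, with $c\in V^k$, views $f,g$ and $a,b\in V$, such that for $\theta=c\boxplus g(b)$,*

$$f(a)\sqsubseteq c,\qquad c\boxplus g(a)\not\succeq\theta,\qquad\theta\boxplus f(b)\not\succeq\theta.$$

*It is* strong *if moreover $c\boxplus g(a)\boxplus f(b)\not\succeq\theta$.*

In words, $\theta$ is reached when $f$ receives $a$ and $g$ receives $b$, but it is missed when both receive $a$ or both receive $b$. In a strong conflict, it is also missed when the two values are exchanged. For $k=1$, conflicts can be detected by enumeration in time polynomial in $|V|$ and $|P|$. For $k\ge2$ there is a simpler test.

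**Proposition 1** *Let $k\ge2$. If any two incomparable values are both $\succeq e$, there is no $k$-conflict. Otherwise, there is a strong $k$-conflict.*

**Proof.** In a conflict, $c\boxplus g(a)\not\succeq c\boxplus g(b)$ implies $a\not\succeq b$. Also $f(e)\sqsubseteq f(a)\sqsubseteq\theta$, so $\theta\boxplus f(b)\not\succeq\theta$ implies $b\not\succeq a$ and $b\not\succeq e$. This proves the first claim.

For the second, we find $a,b$ with $a\not\succeq b$ and $a\boxplus b\not\succeq a$. If some $b$ is incomparable with $e$, take $a=e$. Otherwise, take incomparable $a,b$ with $b\prec e$. Then $a\preceq e$, so $a\boxplus b\preceq b$, and hence $a\boxplus b\not\succeq a$.

Now let $f(x)=(x,e,\dots,e)$, $g(x)=(e,x,e,\dots,e)$ and $c=f(a)$, so that $\theta=(a,b,e,\dots,e)$. The second component of $c\boxplus g(a)$ is $a$. The first components of $\theta\boxplus f(b)$ and $c\boxplus g(a)\boxplus f(b)$ are $a\boxplus b$. This is a strong conflict. ■

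With a single initial state, two harmful outcomes may compensate for each other, so a given conflict need not be strong. The next result produces a strong one nonetheless.

**Proposition 2** *For every $k\ge1$, a finite structure with a $k$-conflict has a strong $k$-conflict.*

**Proof.** By Proposition 1, we may take $k=1$. Suppose that there is a conflict but no strong one.

Every conflict with $a=e$ is strong, since adding $g(b)$ to $c\boxplus g(e)\boxplus f(b)\succeq\theta$ would give $\theta\boxplus f(b)\succeq\theta$. So there is no conflict with $a=e$. Therefore, for all views $f,g$, all $x\in V$ and all $c\sqsupseteq f(e)\boxplus g(e)$,

$$c\not\succeq c\boxplus g(x)\quad\Longrightarrow\quad c\boxplus g(x)\boxplus f(x)\succeq c\boxplus g(x).\tag{3}$$

*First, we normalize a conflict $(c,f,g,a,b)$.* Replacing $c$ by $c\boxplus g(e)$ changes neither $\theta$ nor $c\boxplus g(a)$. After this replacement, (3) with $x=b$ forces $c\succeq\theta$. Thus $\theta\boxplus g(a)\preceq c\boxplus g(a)$, and so $\theta\boxplus g(a)\not\succeq\theta$. Renaming $\theta$ as $c$, we have

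$$f(a)\sqsubseteq c,\quad g(b)\sqsubseteq c,\quad c\boxplus f(b)\not\succeq c,\quad c\boxplus g(a)\not\succeq c.\tag{4}$$

Any tuple satisfying (4) is a conflict. Since it is not strong, it satisfies

$$c\boxplus f(b)\boxplus g(a)\succeq c.\tag{5}$$

Write $f(x)=p\boxtimes(r\otimes_Vx)$ and $g(x)=q\boxtimes(r'\otimes_Vx)$.

*Second, we arrange that $q\otimes_Pq=q$.* Let $y=r'\otimes_Va$. By (4) and (5), $e\not\succeq g(a)=q\boxtimes y$. Apply (3) at $y$, with $e$ in place of $c$, the identity in place of $f$, and $x\mapsto q\boxtimes x$ in place of $g$. Together with (1), this gives

$$y=(q\boxtimes y)\boxplus y\succeq q\boxtimes y.$$

By monotonicity, $q\boxtimes y\succeq q^j\boxtimes y$ for all $j\ge1$. Since $P$ is finite, some power $q^j$ is idempotent. Replacing $q$ by this power can only lower $g(a)$ for $\succeq$ and, by (1), lower $g(b)$ for $\sqsubseteq$. So (4) still holds, and therefore so does (5).

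*Finally, we contradict (3).* Let $p'=q\otimes_Pp$ and $u=c\boxplus\big(p'\boxtimes(r\otimes_Vb)\big)$. Apply $x\mapsto q\boxtimes x$ to both sides of (5), and then add $c$. Since $q\boxtimes c\sqsubseteq c$ and $q\boxtimes g(a)=g(a)$, we obtain $u\boxplus g(a)\succeq c$. By (4), it follows that $c\not\succeq u$.

Consider the view

$$g'(x)=p'\boxtimes\big((r\oplus_Vr')\otimes_Vx\big)=\big(p'\boxtimes(r\otimes_Vx)\big)\oplus_V\big(p'\boxtimes(r'\otimes_Vx)\big).$$

By (1), its two terms are $\sqsubseteq f(x)$ and $\sqsubseteq g(x)$ respectively. Using (C2) and (4), we get

$$c\boxplus g'(e)=c,\qquad c\boxplus g'(b)=u\oplus_Vc,\qquad(u\oplus_Vc)\boxplus f(b)=c\boxplus f(b).$$

Since $c\not\succeq u\oplus_Vc$, applying (3) to $f$, $g'$ and $x=b$ gives $c\boxplus f(b)\succeq u\oplus_Vc\succeq c$. This contradicts (4). ■

We now encode a truth assignment as a path, in the spirit of the reduction for paths with forbidden pairs [Gabow *et al.*, 1976].

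**Proposition 3** *If a finite structure has a $k$-conflict, then PLAN$_k$ is NP-complete.*

**Proof.** Take a strong conflict $(c,f,g,a,b)$, with $f$ given by $(i,p,r)$ and $g$ by $(j,q,r')$. Note that $a\ne b$. Consider a CNF formula on $N$ variables, with at least one clause and no empty clause. In the following AMDP, moves are deterministic and rewards are $\mathbf 1_V$ unless stated otherwise.

- For each $x\in V$, a state $[x]$ earns $x$ and moves to an absorbing sink.
- For each variable $\ell$, a state $X_\ell$ chooses between two states, one for each literal of this variable. Each of these literal states chooses between *continuing* to $X_{\ell+1}$ and *exiting* to $[a]$. We set $X_{N+1}=[b]$.
- Each clause has a state that chooses one of its literal states. A state $Y$ leads to every clause state with plausibility $\mathbf 1_P$.
- A state $F$ earns $r$ and moves to $Y$. A state $G$ earns $r'$ and moves to $X_1$.
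- Each initial state $s_\ell$ leads to $[c_\ell]$ with plausibility $\mathbf 1_P$. In addition, $s_i$ leads to $F$ with plausibility $p$, and $s_j$ leads to $G$ with plausibility $q$.

All these families are distributions by (D1). Duplicate actions so that all states have equally many. Insert delay states on arcs so that each state other than the sink occurs at only one depth from the initial states, and let $H$ exceed all these depths. A policy then amounts to one choice per state. The threshold is $\theta=c\boxplus g(b)$.

Under any policy, each clause state, each literal state and $X_1$ has value $a$ or $b$. Let $y$ be the value of $X_1$. Since $f(a)\sqsubseteq c$, we have $J(\pi)=c\boxplus g(y)$ if all clause states have value $a$, and $J(\pi)=c\boxplus g(y)\boxplus f(b)$ otherwise. As the conflict is strong, $J(\pi)\succeq\theta$ holds exactly when $y=b$ and all clause states have value $a$.

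In that case, the path from $X_1$ visits one literal of each variable, and all these literals have value $b$. Declare them false. Each clause chooses a literal of value $a$, which is therefore true.

Conversely, given a satisfying assignment, let each $X_\ell$ choose its false literal and each clause choose a true one. Let false literals continue and true literals exit. This policy reaches $\theta$. ■

## 4 Solving Conflict-Free AMDPs

A *history* $h$ consists of an index $i\le k$ and an alternating sequence of states and actions that starts at $s_i$ and ends in a state. Its length $|h|\le H$ is its number of actions, and it is *complete* if $|h|=H$. Transitions of plausibility $\mathbf 0_P$ are allowed. A set of histories is *consistent* if no two of its members play different actions at the same node.

Let $f_h$ be the view given by $i$, the product of the plausibilities along $h$, and the product of the rewards along $h$. If $h$ is incomplete and ends in state $s$, then (C4), (C5) and (C3) give

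$$f_h\Big(R(s,\alpha)\otimes_V\sum\nolimits^{\boxplus}_{s'}T(s,\alpha,s')\boxtimes x_{s'}\Big)=\sum\nolimits^{\boxplus}_{s'}f_{h\alpha s'}(x_{s'}).\tag{6}$$

The *contribution* of $h$ is $\kappa(h)=f_h(\mathbf 1_V)$ if $h$ is complete, and $\kappa(h)=f_h(e)$ otherwise. For a set $W$ of histories, $\kappa(W)$ is the $\boxplus$-sum of their contributions, with $\kappa(\emptyset)=(e,\dots,e)$.

Suppose that $h$ ends at node $u$, and let $E_\pi(h)$ be the set of complete histories that extend $h$ by following $\pi$. Iterating (6) gives

$$\kappa(E_\pi(h))=f_h(v^\pi(u)).\tag{7}$$

If $h'$ extends $h$ by following $\pi$ for zero or more steps and ends at $u'$, then $E_\pi(h')\subseteq E_\pi(h)$, so

$$\kappa(h')\sqsubseteq f_{h'}(v^\pi(u'))\sqsubseteq f_h(v^\pi(u)).\tag{8}$$

Fix a target $z\in V^k$. We define the following notions by backward induction on the length. A complete history $h$ is *$z$-viable* if $\kappa(h)\sqsubseteq z$. An action $\alpha$ is *$z$-safe* at an incomplete history $h$ if $h\alpha s'$ is $z$-viable for every $s'$, and $h$ is $z$-viable if it has such an action. A history is *$z$-safe* if it is $z$-viable and each of its actions is $z$-safe where it is played. Three facts follow by backward induction:

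(F1) If $h$ is $z$-viable, then $\kappa(h)\sqsubseteq z$. Indeed, (6) provides some $x$ with $f_h(x)\sqsubseteq z$, and $f_h(e)\sqsubseteq f_h(x)$.

(F2) If $z\sqsubseteq z'$, whatever is $z$-viable or $z$-safe is also $z'$-viable or $z'$-safe.

(F3) If $h$ ends at $u$ and $f_h(v^\pi(u))\sqsubseteq z$, then $h$ and its extensions along $\pi$ are $z$-viable, and the actions of $\pi$ are $z$-safe at them. This uses (8).

**Definition 3** *A* certificate *for $z$ is a consistent set $W$ of $z$-safe histories with $\kappa(W)\succeq z$. The vector $z$ is* certified *if it has a certificate and the $k$ histories of length zero are $z$-viable.*

A certificate imposes the Markov constraint only within $W$. Elsewhere, viability may rely on choices that depend on the whole history. The next proposition shows that this freedom gains nothing in the absence of conflicts.

**Proposition 4** *If there is no $k$-conflict and $z$ is certified, then some policy $\sigma$ satisfies $J(\sigma)\succeq z$.*

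**Proof.** We may assume that $z$ is $\succeq$-maximal among certified vectors. Choose a certificate $W$ for $z$ of minimum weight $\sum_{h\in W}3^{|h|}$.

Call a node *used* if a member of $W$ plays an action there. At a used node, only that action is *allowed*. At any other node, all actions are allowed. Call a history *admissible* if it is $z$-safe and plays only allowed actions.

We construct $\sigma$ from allowed actions, by induction on the number $t$ of remaining steps, so that

$$f_h(v^\sigma(u))\sqsubseteq z\quad\text{for every admissible }h\text{ ending at }u=(s,t).\tag{9}$$

For $t=0$, this is viability. Let $t\ge1$ and fix $u=(s,t)$. Write $Q(\alpha)$ for the value of playing $\alpha$ at $u$ and then following $\sigma$. For an admissible $h$ ending at $u$ and an allowed action $\alpha$, we claim:

(A) if $\alpha$ is $z$-safe at $h$, then $f_h(Q(\alpha))\sqsubseteq z$;

(B) if $z\boxplus f_h(Q(\alpha))\succeq z$, then $f_h(Q(\alpha))\sqsubseteq z$.

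For (A), every $h\alpha s'$ is admissible, so we apply (6) and the induction hypothesis.

For (B), put $z'=z\boxplus f_h(Q(\alpha))$. Let $E$ be the set of complete histories that extend $h$ by $\alpha$ and then follow $\sigma$. Its members are mutually consistent and play only allowed actions, so $W\cup E$ is consistent. By (F2) and (F3), all members of $W\cup E$ are $z'$-safe and the histories of length zero are $z'$-viable. By (7),

$$\kappa(W\cup E)=\kappa(W)\boxplus f_h(Q(\alpha))\succeq z'.$$

Thus $z'$ is certified. Since $z'\succeq z$, maximality gives $z'=z$, which proves (B).

*Suppose that $u$ is not used.* For each admissible $h$ ending at $u$, let $A_h=\{\alpha:f_h(Q(\alpha))\sqsubseteq z\}$. This set is non-empty by (A). If there were $\alpha\in A_h\setminus A_{h'}$ and $\beta\in A_{h'}\setminus A_h$, then by (B) the tuple $(z,f_h,f_{h'},Q(\alpha),Q(\beta))$ would be a conflict with $\theta=z$. So these sets are nested, and we choose $\sigma(u)$ in the smallest one. If no admissible history ends at $u$, any action will do.

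*Suppose that $u$ is used.* Let $\sigma(u)$ be the allowed action $\alpha$, and put $b=Q(\alpha)$. Some member of $W$ has a proper prefix $h_0$ ending at $u$. This prefix is admissible and $\alpha$ is $z$-safe at it. Hence $g=f_{h_0}$ satisfies $g(b)\sqsubseteq z$ by (A).

Let $h$ be any admissible history ending at $u$, and put $f=f_h$. Form $W'$ from $W$ by deleting all proper extensions of $h_0$ and adding $h_0$ and $h$. This is a consistent set of $z$-safe histories. We have removed weight at least $3^{|h|+1}$ and added at most $2\cdot3^{|h|}$, so $W'$ is not a certificate. Therefore $c=\kappa(W')$ satisfies $c\not\succeq z$. Moreover $f(e)\sqsubseteq c$ and $g(e)\sqsubseteq c$, since $h$ and $h_0$ are incomplete.

Put $\theta=c\boxplus g(b)$. The deleted histories follow $\sigma$ from $u$ onwards, so their contributions are $\sqsubseteq g(b)$ by (8). With (F1), this gives $\kappa(W)\sqsubseteq\theta\sqsubseteq z$, and (2) yields $\theta\succeq z$. Hence $c\boxplus g(e)=c\not\succeq\theta$.

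Since $(c,f,g,e,b)$ is not a conflict, we must have $\theta\boxplus f(b)\succeq\theta$. Adding $z$ gives $z\boxplus f(b)\succeq z$, so $f(b)\sqsubseteq z$ by (B). This establishes (9).

Finally, (9) for the histories of length zero gives $J(\sigma)\sqsubseteq z$. All members of $W$ follow $\sigma$, so $\kappa(W)\sqsubseteq J(\sigma)$ by (8). By (2), $J(\sigma)\succeq z$. ■

It remains to search for certificates. The *type* of a history consists of its index, its last node, its plausibility and its accumulated reward. The type determines the contribution of the history, its viability, its safe actions and the types of its extensions.

Let $w=\lfloor\log_2|V|\rfloor$. A *configuration* is a tuple of $kw$ types, called tokens, all at the same step. In the initial configuration, $w$ tokens have the type of each history of length zero. A *$z$-move* chooses for each occupied node one action that is $z$-safe for all the tokens there. It then advances each token, by that action, to a successor state chosen separately for that token.

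```
TOKEN ALGORITHM
1. for each z in V^k with z ⪰ θ do
2.     compute z-viable types and z-safe actions by backward induction
3.     if the k initial types are z-viable then
4.         C ← {initial configuration}
5.         repeat H times: C ← configurations reached from C by one z-move
6.         if the contributions of some configuration in C sum to ⪰ z
7.             then return yes
8. return no
```

**Proposition 5** *If there is no $k$-conflict, the token algorithm solves PLAN$_k$ in $H\cdot(mn|P||V|)^{O(k\log|V|)}$ operations.*

**Proof.** If the answer is yes, the tokens trace a certificate for some $z\succeq\theta$, and Proposition 4 provides a policy.

Conversely, let $z=J(\pi)\succeq\theta$. By (F3), all histories following $\pi$ are $z$-safe. By (7), the contributions of the complete ones sum to $z$. For each index $i$, choose an inclusion-minimal set of these complete histories whose $i$-th components still sum to $z_i$. Distinct subsets of this set have distinct sums, since otherwise one of its members would be redundant. So the set has at most $w$ members. Pad it to $w$ members with complete histories of index $i$ that follow $\pi$, allowing repetitions. These $kw$ histories give a sequence of $z$-moves that passes the test in line 6.

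There are at most $|V|^k$ targets. Each step has at most $(n|P||V|)^{kw}$ configurations, each with at most $(mn)^{kw}$ moves. This gives the bound. ■

A policy can also be constructed in polynomial time. Include the step in the state, and fix the action at one node after another, using the algorithm to keep the instance feasible. We can now state the classification.

**Theorem 1** *Fix a finite structure in the sense of Definition 1, and let the horizon be given in unary.*

1. *For each fixed $k\ge1$, PLAN$_k$ is polynomial if there is no $k$-conflict, and NP-complete otherwise.*
2. *For each fixed $k\ge2$, PLAN$_k$ is polynomial if any two incomparable values are both $\succeq e$, and NP-complete otherwise.*
3. *When $k$ is part of the input, the problem is polynomial if $V$ is totally ordered, and NP-complete otherwise.*

**Proof.** Items 1 and 2 follow from Propositions 1, 3 and 5. If $V$ is totally ordered, backward induction computes a greatest value vector [Perny *et al.*, 2005].

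Otherwise, let $a$ and $b$ be incomparable. Satisfiability remains NP-complete when each clause has only positive or only negative literals [Garey and Johnson, 1979]. Given such a formula, take $H=2$. Each variable has a state that chooses between the rewards $a$ (true) and $b$ (false). Each clause has an initial state that earns $\mathbf 1_V$ and moves to one of its variables, at its choice. The threshold is $a$ for positive clauses and $b$ for negative ones. All thresholds can be met exactly when the formula is satisfiable. ■

## 5 Examples

We apply the theorem to three possibilistic models. Here $P$ is a fixed finite chain with bounds $0<1$, $\oplus_P=\vee$ and $\otimes_P=\wedge$. In each case, Definition 1 follows from distributivity and the fact that every distribution contains a $1$. The first two models apply the criteria of [Dubois and Prade, 1995] to a fixed number $d\ge2$ of objectives, with $V=P^d$, $\oplus_V=\vee$ and $\otimes_V=\wedge$.

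• *Optimistic multicriteria MDPs.* Take $\boxplus=\vee$ and $p\boxtimes x=p\wedge x$ componentwise. Then $e$ is the least value, so PLAN$_k$ is polynomial for every fixed $k$. By Example 1, this holds even though memory can improve on every policy.

• *Pessimistic multicriteria MDPs.* Take $\boxplus=\wedge$ and $p\boxtimes x=\nu(p)\vee x$, where $\nu$ is the order-reversing bijection of $P$. Then $e$ is the greatest value, so PLAN$_2$ is NP-complete.

However, PLAN$_1$ is polynomial. A 1-conflict would give $f(a),g(b)\succeq\theta$ and $f(b),g(a)\not\succeq\theta$. By symmetry, assume that the plausibility $p$ of $f$ is at most the plausibility $q$ of $g$. Take an objective $j$ with $f(b)_j<\theta_j$. Then $\nu(q)\le\nu(p)<\theta_j$. Since $f(a)_j\ge\theta_j$, the reward $r$ of $f$ satisfies $r_j\ge\theta_j$, so $b_j<\theta_j$. Hence $g(b)_j<\theta_j$, a contradiction.

• *Binary possibilistic utility.* To treat the model of [Giang and Shenoy, 2001], Perny *et al.* use $V=P\times P$ with $\oplus_V=(\vee,\wedge)$, $\otimes_V=(\wedge,\vee)$, $\boxplus=(\vee,\vee)$ and $p\boxtimes\langle\lambda,\mu\rangle=\langle p\wedge\lambda,p\wedge\mu\rangle$. Planning is polynomial as long as rewards stay in the chain $U_P=\{\langle\lambda,\mu\rangle:\lambda\vee\mu=1\}$. In the whole semiring, $e=\langle0,0\rangle$ is incomparable with $\langle1,1\rangle$, so PLAN$_2$ is NP-complete.

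Suppose that $0<q<1$ for some $q\in P$. Take $c=a=e$, $b=\langle1,1\rangle$, $f(x)=x$ and $g(x)=q\boxtimes x$. This is a strong 1-conflict with $\theta=\langle q,q\rangle$. The reduction of Proposition 3 then needs only the rewards $\langle1,0\rangle$, $\langle1,1\rangle$ and $\langle0,0\rangle$. Thus adding the single reward $\langle0,0\rangle$ to $U_P$ makes PLAN$_1$ NP-complete.

Suppose instead that $P=\{0,1\}$, and write $\mu(x)$ for the second component of $x$. In a 1-conflict, $\theta\boxplus f(b)\not\succeq\theta$ forces $\mu(\theta)=0$ and $\mu(f(b))=1$. As $f(a)\sqsubseteq\theta$, we have $\mu(f(a))=0$, so $\mu(b)=1$. Then $g(b)\sqsubseteq\theta$ forces $g$ to have plausibility $0$, so that $c\boxplus g(a)=\theta$. Hence there is no 1-conflict.

| Structure | $k=1$ | fixed $k\ge2$ | $k$ in the input |
|---|---|---|---|
| Totally ordered | polynomial | polynomial | polynomial |
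| Optimistic, $d\ge2$ | polynomial | polynomial | NP-complete |
| Pessimistic, $d\ge2$ | polynomial | NP-complete | NP-complete |
| $P\times P$, two levels | polynomial | NP-complete | NP-complete |
| $P\times P$, three or more levels | NP-complete | NP-complete | NP-complete |

Table 1: Complexity of planning from $k$ initial states.

## 6 Conclusion

We have determined the complexity of finite-horizon planning in every finite structure satisfying (C1)–(C5) and (D1)–(D3). For a fixed number of initial states, hardness arises exactly when two histories can require different continuations in the manner of Definition 2. Otherwise, at most $k\log_2|V|$ histories need to be coordinated, and a backward construction completes them into a policy. The cases of one, two and arbitrarily many initial states have different boundaries, whereas every fixed number above two behaves like two.

The classification assumes that all elements of $V$ are available as rewards. It does not cover infinite scales, such as ordinary probabilities, or horizons written in binary. The gap between $U_P$ and $P\times P$ suggests that restricted sets of rewards deserve a classification of their own.
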